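# Learning Rates for Full-Batch Nonconvex Pairwise Learning under Gradient Dominance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fast rates in nonconvex pairwise and pointwise learning are often derived from gradient dominance (the Polyak–Łojasiewicz condition) of the population risk. For general smooth losses and methods that work on the empirical risk, the known guarantees need more samples than parameters. We determine what happens without this requirement. With $n$ samples and condition number $\kappa$ above an absolute constant, the best dimension-free excess risk of a full-batch method is $n^{-\Theta(1/\kappa)}$. The lower bound covers every randomized method that makes polynomially many exact local queries to the empirical risk. It holds in dimension $\widetilde O(n^4)$, for smooth nonnegative losses whose optimal population risk is zero. Early-stopped gradient descent attains the rate. For gradient descent we also show that fast learning breaks down at dimension $\widetilde\Theta(n)$. On the same problems, one pass of stochastic gradient descent has risk $e^{-\Omega(n/\kappa^2)}$.

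## 1 Introduction

In pairwise learning the loss is evaluated on two examples at a time. Ranking, metric learning and AUC maximization have this form, and pointwise learning is a special case. The models used for these tasks are often nonconvex and have more parameters than training examples.

The standard substitute for strong convexity in this setting is the Polyak–Łojasiewicz (PL) condition [1]. Li and Liu [2] use the PL condition of the population risk to derive rates of order $1/n$ for pairwise learning, and of order $1/n^2$ when the optimal risk is small. The dimension $d$ does not appear in these rates. However, the uniform convergence theorem behind them requires $n\gtrsim\kappa^2d$, where $\kappa$ is the condition number.

This leaves two questions. First, does gradient descent (GD) need $n\gtrsim d$, or does only the analysis need it? Second, if GD fails in high dimension, can early stopping, regularization, injected noise or higher derivatives restore a fast rate? Our contributions are as follows.

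- We prove that every full-batch method has worst-case excess risk at least $cn^{-C/\kappa}$ in polynomial dimension, even when the optimal risk is zero. Hence, for every $a>0$, there is a constant condition number at which no such method has a dimension-free $O(n^{-a})$ rate.
- We show that GD stopped after $O(\log n)$ steps has excess risk $O(n^{-1/(3\kappa)})$ in every dimension. The optimal exponent is therefore of order $1/\kappa$.
- We prove the same lower bound for GD in dimension $O(n\log^2n)$. For fixed $\kappa$, the requirement $n\gtrsim d$ is thus necessary up to logarithms.

Section 2 reviews related work, Section 3 states the results, and Section 4 proves them. Section 5 concludes. The appendices contain a comparison table and one technical lemma.

## 2 Related Work

One approach to nonconvex generalization is uniform convergence of gradients. It was developed for pointwise losses in [3], [4], [5] and for pairwise losses in [6], [2]. It can use curvature of the population risk, but for general smooth losses it needs $n\gtrsim d$. The dimension-free results of [4] use further structure, such as that of generalized linear models.

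A second approach is algorithmic stability. If the *empirical* risks satisfy the PL condition, it gives dimension-free fast rates [7], [8]. Our results show that population PL behaves very differently. Under population PL, fast rates are known for algorithms that are assumed to be gradient-stable [9]. For general smooth nonconvex losses, the stability bounds for gradient methods grow exponentially with the sum of the step sizes [10], [11]. Our dimension-free upper bound uses the same recursion.

Lower bounds have mostly concerned nonsmooth convex problems. Amir, Koren and Livni [12] separated GD from stochastic gradient descent (SGD) in iteration count. The closest work to ours is that of Amir, Carmon, Koren and Livni [13], whose full-batch model we adopt. They prove that full-batch methods need $\Omega(\varepsilon^{-4})$ iterations in exponential dimension. With that many iterations, GD attains the optimal statistical rate in their setting. Kale, Sekhari and Sridharan [14] separate sample complexities: for nonsmooth losses with a convex mean, GD has error $\widetilde\Omega(n^{-5/12})$ while SGD has error $O(n^{-1/2})$. Lower bounds for GD in polynomial and linear dimension appear in [15], [16]. In the opposite direction, GD can outperform one-pass SGD on single-index models [17].

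We borrow several ideas. Letting the iterate record the sample is central to [15], [16]. Gated chains and hidden random directions come from oracle lower bounds [18], and a geometrically scaled chain is used under the PL condition in [19]. Our membership tests resemble tracing attacks in privacy [20]. We also use Lasry–Lions regularization [21] and random Fourier features [22]. The new ingredient is a smooth landscape that magnifies the trace of a single example and satisfies the PL inequality everywhere above a small floor.

## 3 Main Results

### 3.1 Preliminaries

Let $S=(z_1,\dots,z_n)$ be drawn i.i.d. from a distribution $P$, with $n\ge2$. For $w\in\mathbb R^d$, the population and empirical risks are
$$F(w)=\mathbb E f(w;z,z'),\qquad F_S(w)=\frac1{n(n-1)}\sum_{i\ne j}f(w;z_i,z_j).$$
Write $F^*=\inf F$. Norms are Euclidean. A function is $\beta$-smooth if its gradient is $\beta$-Lipschitz. The letters $c,C$ denote positive absolute constants that may change between occurrences. Fix $\beta,\Delta>0$ and $\kappa\ge1$.

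**Assumption 1.** Every $f(\cdot;z,z')$ is $\beta$-smooth, $F(0)-F^*\le\Delta$, and almost surely $\|\nabla f(w;z,z')-\nabla F(w)\|^2\le\beta\Delta$ for all $w$.

**Assumption 2 (PL).** The infimum $F^*$ is attained. With $\mu=\beta/\kappa$, we have $\|\nabla F(w)\|^2\ge2\mu(F(w)-F^*)$ for all $w$.

**Assumption 3 (interpolation).** $f\ge0$ and $F^*=0$.

**Definition 1.** A *full-batch method with $Q$ queries* adaptively chooses $Q$ points and then outputs a point. At each query it receives the germ of $F_S$, that is, all information shared by the functions that agree with $F_S$ near that point. It may be randomized, may know $f$, and has unlimited computation. It has no other access to $S$.

The germ contains the exact value, the gradient, and all higher derivatives that exist. The definition covers the full-batch forms of momentum, Adam, Langevin dynamics, sharpness-aware minimization and Newton's method, with any data-independent regularizer.

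### 3.2 General Full-Batch Methods

**Theorem 1.** There are absolute constants $c,C>0$ with the following property. Let $\kappa\ge C$, $1\le Q\le2^n$ and $d\ge Cn^4\log^7(nQ)$. There is a loss $f$ on $\mathbb R^d$ such that, for every full-batch method with $Q$ queries, some distribution $P$ satisfies Assumptions 1–3 and the following holds. With probability at least $0.9$,
$$F(w)-F^*\ge c\Delta\,n^{-C/\kappa}$$
at the output and at every query point.

**Remark 1.** Since every query point is bad, no stopping rule helps, even one that knows $F$. All our hard losses have the form $f(w;z,z')=\frac12(f_z(w)+f_{z'}(w))$. Then $F_S=\frac1n\sum_if_{z_i}$, so the lower bounds also hold for pointwise learning.

### 3.3 Gradient Descent

GD starts at $w^{(0)}=0$ and sets $w^{(t+1)}=w^{(t)}-\eta_t\nabla F_S(w^{(t)})$.

**Theorem 2.** Suppose Assumptions 1 and 2 hold, and let $\eta_t=1/\beta$.

(a) In every dimension, for $T=\lceil\frac14\log_2n\rceil$,
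$$\mathbb EF(w^{(T)})-F^*\le14\Delta\,n^{-1/(3\kappa)}.$$

(b) Suppose Assumption 3 also holds, $\varepsilon\in(0,1)$ and $n\ge C\kappa^2d\log(2\kappa/\varepsilon)$. For $T=\lceil2\kappa\log(2/\varepsilon)\rceil$, we have $F(w^{(T)})\le\varepsilon\Delta$ with probability at least $1-e^{-cn/\kappa^2}$.

**Remark 2.** Theorems 1 and 2(a) identify the dimension-free full-batch rate as $n^{-\Theta(1/\kappa)}$. Equivalently, for $\varepsilon$ below an absolute constant, excess risk $\varepsilon\Delta$ costs $(1/\varepsilon)^{\Theta(\kappa)}$ samples.

**Theorem 3.** Let $\kappa\ge C$ and $d\ge Cn\log^2n$. There is a problem satisfying Assumptions 1–3 with the following property. Almost surely, for all step sizes with $\eta_0=1/\beta$ and $0\le\eta_t\le1/\beta$,
$$F(w^{(t)})-F^*\ge c\Delta\,n^{-C/\kappa}\qquad\text{for all }t\ge0.$$

**Remark 3.** For fixed $\kappa$, GD reaches any prescribed inverse-polynomial risk when $d\ll n/\log n$. It can be stuck at $n^{-C/\kappa}$ when $d\gg n\log^2n$. The minimizers in our examples are not unique, whereas the argument of [2] localizes around one minimizer. Theorem 2(b) is the version of their conclusion that applies to our class.

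### 3.4 Stochastic Gradient Descent

For comparison we record a known bound (cf. [23]). One-pass SGD takes one gradient step on each of the disjoint pairs $(z_1,z_2),(z_3,z_4),\dots$

**Proposition 1.** Under Assumptions 1–3, one-pass SGD with step size $\mu/\beta^2$ returns $\hat w$ with $\mathbb EF(\hat w)\le(1-\kappa^{-2})^{\lfloor n/2\rfloor}\Delta$.

**Remark 4.** SGD thus needs $O(\kappa^2\log(1/\varepsilon))$ samples on a class where every full-batch method needs $(1/\varepsilon)^{\Omega(\kappa)}$.

## 4 Proofs

In both lower bounds, the parameter holds a *label* $y$ and $k\asymp\log n$ further blocks, called *levels*. Level $t$ encodes $y$ at resolution $2^{-t}$, with amplitude $e^{-t/K}$ for some $K\asymp\kappa$. Reducing the risk requires filling all levels. The last levels let a smooth loss read individual coordinates of $y$, so each example can test whether it influenced the label. An example that recognizes its influence withholds the final descent direction. Most fresh examples would supply this direction, but no training example does.

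Fix smooth scalar functions with the following properties.

- $s$ is nondecreasing, equals $0$ on $(-\infty,\frac14]$ and equals $1$ on $[\frac12,\infty)$.
- $\sigma$ equals $1$ on $(-\infty,1]$ and $0$ on $[8,\infty)$. Also $\sigma'<0$ on $(1,8)$ and $\sigma(4)\ge0.999$.
- $\lambda$ is odd, $0\le\lambda'\le1$, $\lambda(a)=a$ on $[-2,2]$, and $\lambda$ is constant on $[3,\infty)$.

Put $\Lambda(x)=\lambda(\|x\|)x/\|x\|$ and $\Lambda(0)=0$. A function is *regular at scale $r$* if it is bounded by $C$ and its gradient is bounded by $C/r$ and $C/r^2$-Lipschitz. Recall that a nonnegative $C$-smooth function $G$ satisfies $\|\nabla G\|^2\le CG$ and $G(w)\le2G(p)+C\|w-p\|^2$.

### 4.1 The Landscape

Fix integers $N,k\ge2$ and a number $K\ge10$. Put $q=e^{-1/K}\ge0.9$ and $\ell_t=q^t$, so that $\sum_{t\ge j}\ell_t^2\le K\ell_j^2$. Let $\mathcal Y$ be the closed unit ball of $\mathbb R^N$. The first lemma supplies encoders $\phi_t$, decoders $\pi_t$ and cutoffs $\chi_t$. It is proved in Appendix B.

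**Lemma 1.** There is $N'\le CNk$ such that, for $1\le t\le k$, there are smooth maps
$$\phi_t:\{y\in\mathbb R^N:\|y\|\le3\}\to S^{N'-1},\qquad\chi_t:\mathbb R^{N'}\to[0,1],$$
and a smooth $\mathbb R^N$-valued map $\pi_t$, defined near $\operatorname{supp}\chi_t$ and constant along rays, with these properties.

(a) For $i=1,2$, we have $\|\partial^i\phi_t\|\le C2^{it}$ and $\|\partial^i\chi_t\|\le C$. On $\operatorname{supp}\chi_t$, we have $\|x\|\ge\frac14$, $\|\pi_t\|\le2$ and $\|\partial^i\pi_t\|\le C2^{-t}$.

(b) At $x=a\phi_t(y)$, with $y\in\mathcal Y$ and $a\in\mathbb R$, we have $\chi_t=s(a)$ and $\nabla\chi_t=s'(a)\phi_t(y)$. If $a\ge\frac14$, then $\pi_t(x)=y$.

(c) For $x\in\operatorname{supp}\chi_t$ and $y\in\mathcal Y$,
$$\operatorname{dist}(x,\mathbb R\phi_t(y))\ge c\min\{1,2^t\|\pi_t(x)-y\|\}.$$

Write $w=(w_0,\dots,w_k)\in\mathbb R^N\times(\mathbb R^{N'})^k$ and $x_t=w_t/\ell_t$. Put $\pi_0(x)=x$ and $\chi_0(x)=1-s(\|x\|-1)$. Let $M$ be the closed set of points
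$$p(y,a)=\big(y,\ell_1a_1\phi_1(y),\dots,\ell_ka_k\phi_k(y)\big),\qquad y\in\mathcal Y,\ a\in\mathbb R^k.$$
Nearest points in $M$ need not be unique. The key geometric fact is that the directions toward them cannot cancel.

**Lemma 2.** Let $r=\operatorname{dist}(v,M)$, and let $p'$ be a random nearest point of $M$ to $v$ that takes finitely many values. Then $r\le C\|v-\mathbb Ep'\|$.

*Proof.* Put $e=v-\mathbb Ep'$. Let $\Pi(y)$ be the projection of $v$ onto $\{p(y,a):a\in\mathbb R^k\}$. Then $p'=\Pi(y')$, where $y'$ is the label of $p'$. For $t\ge1$ with $v_t\ne0$, let $\delta_t$ be the mean squared sine of the angle between $v_t$ and $\phi_t(y')$. Since $\langle e_t,v_t\rangle=\delta_t\|v_t\|^2$, we have $\delta_t\|v_t\|\le\|e_t\|$.

Fix a small absolute $\delta_*>0$, and let $\tau$ be the largest such $t$ with $\delta_t\le\delta_*$. Let $\mathcal E$ be the event that the squared sine at level $\tau$ is at most $5\delta_*$. If there is no such level, let $\tau=0$ and let $\mathcal E$ be the sure event. In both cases $\Pr(\mathcal E)\ge\frac45$. Put $y^*=\mathbb E[y'\mid\mathcal E]\in\mathcal Y$.

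The sine of the angle is a metric on lines. By Lemma 1(b,c), the sum of the level-$t$ sines of two labels is therefore at least $c\min\{1,2^t\|y'-y''\|\}$. For small $\delta_*$ and $\tau\geq1$, all labels on $\mathcal E$ thus lie within $2^{-\tau}$ of each other. Consequently,
$$4^t\,\mathbb E[\|y'-y^*\|^2\mid\mathcal E]\le C\delta_t\qquad(1\le t\le\tau,\ v_t\neq0).$$
By Taylor's formula, block $t$ of $\mathbb E[p'\mid\mathcal E]-\Pi(y^*)$ has norm at most $C\delta_t\|v_t\|\le C\|e_t\|$ for these $t$. For $t>\tau$, its norm is at most $2\|v_t\|\le2\|e_t\|/\delta_*$. Block $0$ and the blocks with $v_t=0$ vanish.

Since $\|v-p'\|=r$ always, we also have $\|v-\mathbb E[p'\mid\mathcal E]\|\le\frac54\|e\|+\frac r4$. Hence $r\le\|v-\Pi(y^*)\|\le C\|e\|+r/4$. ∎

We smooth the squared distance by setting
$$D(w)=\max_v\{\tfrac12\operatorname{dist}(v,M)^2-\|v-w\|^2\}.$$
The function $\varphi(v)=\max_{p\in M}(\langle v,p\rangle-\frac12\|p\|^2)$ is convex, and its subdifferential is the convex hull of the nearest points to $v$. Moreover,
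$$D(w)=\|w\|^2-\min_v\{\varphi(v)+\tfrac12\|v-2w\|^2\}.$$
The last term is a Moreau envelope, so $D$ is $C$-smooth. It is nonnegative and vanishes on $M$. At the optimal $v$, the optimality condition gives a random nearest point $p'$ as in Lemma 2 such that, with $r=\operatorname{dist}(v,M)$,
$$e:=\nabla D(w)=v-\mathbb Ep',\quad w=v-\tfrac e2,\quad D(w)\le\tfrac{r^2}2,\quad\|w-p'\|\le2r,\quad r\le C\|e\|.\tag{1}$$

Next we restrict the admissible labels. Let $\rho_1,\rho_2$ be the distances to closed convex sets $\Omega_1,\Omega_2\subseteq\mathbb R^N$. Put $\rho=\max(\rho_1,\rho_2)$ and $\Omega=\Omega_1\cap\Omega_2\cap\mathcal Y$. We require
$$\Omega\ne\emptyset,\qquad\operatorname{dist}(y,\Omega)\le9\rho(y)\quad(y\in\mathcal Y).\tag{2}$$
The *wall* $W_t=\sigma(2^t\rho_1)\sigma(2^t\rho_2)$ is regular at scale $2^{-t}$. Define $\theta_t=\chi_t(x_t)W_t(\pi_t(x_t))$ and
$$B(w)=\sum_{t=1}^k\ell_t^2\Big[\tfrac12\|x_t\|^2+\tfrac12-\theta_{t-1}\big\langle\Lambda(x_t),\phi_t(\pi_{t-1}(x_{t-1}))\big\rangle\Big].\tag{3}$$
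Products involving $\chi_t$ are taken to be zero outside its support. The last term in each bracket is regular at scale $1$ in $(x_{t-1},x_t)$. Each block occurs in at most two brackets, so $B$ is $C$-smooth. Bracket $t$ is at least $\frac12(1-\theta_{t-1}^2)$.

**Lemma 3.** There is an absolute $\gamma\in(0,1)$ such that $G=D+\gamma B$ is $C$-smooth, has minimum $0$, and satisfies the following with $\epsilon_0=\gamma\ell_k^2/100$.

(a) If $G(w)>\epsilon_0$, then $\|\nabla G(w)\|^2\ge c\max\{\epsilon_0,G(w)/K\}$.

(b) Let $V(w)$ be the sum of $\ell_t^2$ over those $0\le t<k$ with $x_t\in\operatorname{supp}\chi_t$ and $2^t\rho(\pi_t(x_t))\in[\frac12,9]$. Then $V(w)\le C(\|\nabla G(w)\|^2+\epsilon_0)$.

(c) If $G(w)\le4\epsilon_0$, then $\theta_{k-1}\ge0.9$.

*Proof.* We have $G\geq0$, with equality at $p(y,\mathbf 1)$ for $y\in\Omega$. Part (c) follows from the lower bound on bracket $k$. In what follows $\gamma$ is sufficiently small, and constants do not depend on $\gamma$ until we fix it in Step 4.

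Fix $w$, put $g=\|\nabla G(w)\|$, and use the notation of (1). Let $p=p(y,a)$ be one value of $p'$. Let $t_0$ be the least integer with $2^{t_0}\rho(y)>2$, or $\infty$ if there is none. Since $\rho\le2$ on $\mathcal Y$, we have $t_0\ge1$. Put $\omega=\ell_{t_0}$ if $t_0\le k$, and $\omega=0$ otherwise. Let $t_1$ be the first level with $a_{t_1}<\frac12$, or $\infty$ if there is none.

*Step 1: the gradient of $B$ on $M$.* Write $\nabla B=X+Y$, where $Y$ collects the terms in which a factor $W_t\circ\pi_t$ is differentiated. Both fields are $C$-Lipschitz. With $a_0=1$ and $a_{k+1}=0$, Lemma 1(b) gives $X(p)_0=0$ and $X(p)_t=\ell_t\xi_t\phi_t(y)$, where
$$\xi_t=a_t-s(a_{t-1})W_{t-1}(y)\lambda'(a_t)-q^2s'(a_t)W_t(y)\lambda(a_{t+1}).\tag{4}$$
Differentiating $\phi_t\circ\pi_{t-1}$ contributes nothing, because $\phi_t$ has unit norm. Since the decoders are constant along rays, $Y(p)\perp X(p)$. Only the levels with $|t-t_0|\le1$ contribute to $Y(p)$, so $\|Y(p)\|\le C\omega$. Below, $X$ means $X(p)$.

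By (4), $|a_t|\le|\xi_t|+C$, and $\xi_t\le a_t$ whenever $a_t<0$. We also have
$$t_1\le\min(t_0+1,k)\quad\Longrightarrow\quad\|X\|\ge c\ell_{t_1}.\tag{5}$$
Indeed, at $t=t_1$ we have $W_{t-1}(y)\ge0.99$, so the first two terms of (4) sum to at most $-0.4$. The remaining term is at most $C(a_{t+1})_-\le C|\xi_{t+1}|$, and is absent if $t=k$.

*Step 2: $\nabla D$ does not cancel $X$.* From (1) and $\nabla G=e+\gamma\nabla B$ we get $r\le C(g+\gamma\|X\|+\gamma\omega)$. Each $v-p'$ is orthogonal to $X(p')$, so
$$\langle e,X\rangle=\mathbb E\langle v-p',X(p)-X(p')\rangle\ge-Cr^2.$$
Pairing $\nabla G$ with $X$ gives $\gamma\|X\|^2\le(g+C\gamma r)\|X\|+Cr^2$. Hence $\|X\|\le C(g/\gamma+r/\sqrt\gamma)$. Combining the two bounds,
$$r\le C(g+\gamma\omega),\qquad\|X\|\le C(g/\gamma+\sqrt\gamma\,\omega).\tag{6}$$

*Step 3: if $t_0<k$, then $g\ge\gamma^3\omega$.* Suppose not. Then $r\le C\gamma\omega$ and $\|X\|\le C\sqrt\gamma\,\omega$. By (5), $a_t\ge\frac12$ for $t\le t_0+1$. Lemma 1(c) at level $t_0$ now shows that every value $p'=p(y',a')$ satisfies
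$$\|y'-y\|\le C\gamma2^{-t_0}.\tag{7}$$
Also $|a_t|,|a_t'|\le C$ for $t\le t_0+3$.

We first show that the deeper levels of $v$ are small. Let the subscript $>$ denote restriction to the levels beyond $t_0+3$, and put $r_>^2=\mathbb E\|(v-p')_>\|^2$. Then $\langle e,v_>\rangle=r_>^2$ and $\|e_>\|\le r_>$.

Suppose $t_0+3\le t<k$ and $x_t\in\operatorname{supp}\theta_t$. Then $\rho(\pi_t(x_t))\le8\cdot2^{-t}$, whereas (7) gives $\rho(y')\ge15\cdot2^{-t}$. By Lemma 1(c), $\|w_t-p_t'\|\ge c\ell_t$ for every value of $p'$. This is impossible at $t=t_0+3$, because $r\le C\gamma\omega$. Over the other such levels, $\sum\ell_t^2\le Cr_>^2$. Thus $\|(\nabla B(w)-v)_>\|\le Cr_>$, and
$$g\|v_>\|\ge r_>^2+\gamma\|v_>\|^2-C\gamma r_>\|v_>\|\ge\tfrac\gamma2\|v_>\|^2.$$
Therefore $\|v_>\|\le2\gamma^2\omega$.

We now move the label toward $\Omega$. By (2), there is $y^\circ\in\Omega$ with $\|y^\circ-y\|\le C2^{-t_0}$. Define $U(p')$ to have block $0$ equal to $y^\circ-y'$, blocks $1\le t\le t_0+3$ equal to $\ell_ta_t'\,\partial\phi_t(y')(y^\circ-y')$, and all other blocks zero. Since $\sum_{t\le t_0+3}\ell_t^24^{t-t_0}\le C\omega^2$, Lemma 1(a) and (7) give
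$$\|U(p')\|\le C\omega,\qquad\|U(p')-U(p)\|\le C\gamma\omega.$$

Change the label of $p'$ to $y'+\gamma^2(y^\circ-y')$, and set its amplitudes beyond $t_0+3$ to zero. The result lies in $M$. On the levels up to $t_0+3$, it equals $p'+\gamma^2U(p')$ up to an error of norm $C\gamma^4\omega$. It is no closer to $v$ than $p'$ is, so
$$2\gamma^2\langle v-p',U(p')\rangle\le\|v_>\|^2+C\gamma^4\omega^2\le C\gamma^4\omega^2.$$
Averaging over $p'$ gives $\langle e,U(p)\rangle\le C\gamma^2\omega^2$.

On the other hand, $X\perp U(p)$, and Lemma 1(b) gives
$$\langle Y(p),U(p)\rangle=-\sum_{|t-t_0|\le1,\ t<k}\ell_{t+1}^2s(a_t)\lambda(a_{t+1})\langle\nabla W_t(y),y^\circ-y\rangle.$$
Where $\rho_i(y)>0$, convexity gives $\langle\nabla\rho_i(y),y^\circ-y\rangle\le-\rho_i(y)$. So each inner product in this sum lies in $[0,C]$. The one at $t_0$ is at least $c$, because $2^{t_0}\rho(y)\in(2,4]$. Also $a_{t_0+2}\ge-C\sqrt\gamma$. Hence $\langle Y(p),U(p)\rangle\le-c\omega^2$, and
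$$\langle\nabla G(w),U(p)\rangle\le-c\gamma\omega^2+C\gamma^2\omega^2.$$
This contradicts $g<\gamma^3\omega$.

*Step 4: the value of $G$.* Put $j=\min(t_1,t_0+1)$. For levels $t<j$, we have $\xi_t=a_t-W_{t-1}(y)\lambda'(a_t)$. Treating $a_t\le2$ and $a_t>2$ separately, bracket $t$ at $p$ is at most $C\xi_t^2+\frac12(1-W_{t-1}(y)^2)$. The second term vanishes unless $t=t_0$, and is then at most $0.002$. For $t\ge j$, the bracket is at most $C\xi_t^2+C$. Using $B(w)\le2B(p)+Cr^2$,
$$G(w)\le Cr^2+C\gamma\|X\|^2+0.004\gamma\omega^2+C\gamma K\ell_j^2\mathbf 1_{j\le k}.\tag{8}$$

Suppose $g<\gamma^3\ell_k$. Step 3 gives $t_0\ge k$, and then (5) and (6) give $j>k$. So (8) yields $G(w)\le(C\gamma+0.004)\gamma\ell_k^2\le\epsilon_0$.

Now fix $\gamma$. We have shown that $G(w)>\epsilon_0$ implies $g\ge c\ell_k$. By Step 3, (5) and (6), each of $\omega$, $r$, $\|X\|$ and $\ell_j\mathbf 1_{j\le k}$ is always at most $C(g+\ell_k)$. Hence (8) proves (a).

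For (b), let $t$ be counted by $V(w)$. If $\|\pi_t(x_t)-y\|\ge2^{-t}/4$, then $\|w_t-p_t\|\ge c\ell_t$. Otherwise $2^t\rho(y)\in[\frac14,10]$, so $|t-t_0|\le4$. Thus $V(w)\le C(r^2+\omega^2+\ell_k^2)\le C(g^2+\epsilon_0)$. ∎

### 4.2 From the Landscape to a Loss

Let $z$ range over a finite probability space, and let a bar over a function denote its mean over $z$. Suppose $G_z$ are $C$-smooth functions such that
$$\begin{gathered}|G_z-G|\le\tfrac1{10}(G+\epsilon_0),\qquad\|\nabla G_z-\nabla G\|^2\le CK,\\ \|\nabla\bar G-\nabla G\|\le\tfrac12\|\nabla G\|\quad\text{wherever }G>\epsilon_0.\end{gathered}\tag{9}$$
Suppose also that *tests* $A_z(w)\in[0,1]$ are regular at scale $\ell_k$ and satisfy $\bar A\le\frac12$.

Add a block $w^+\in\mathbb R^N$ and fix a unit vector $b_*\in\mathbb R^N$. Put
$$x^+=w^+/\sqrt{\epsilon_0},\qquad R=2K,\qquad\zeta=R\langle b_*,\Lambda(x^+/R)\rangle,\qquad\Xi=(\|x^+\|-R)_+.$$

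**Lemma 4.** There are nonnegative $\beta_0$-smooth losses $f_z(w,w^+)$, with $\beta_0\ge10$ depending only on the absolute constants above, whose mean $F$ has these properties.

(a) $\min F=0$, $F\le CK\|\nabla F\|^2$, $\|\nabla f_z-\nabla F\|^2\le CK$, and $F(w,0)\le2G(w)+K$.

(b) If $|\zeta|<\frac14$, then $F\ge K\epsilon_0/2$.

(c) If $|\zeta|<\frac14$, and either $G(w)>4\epsilon_0$ or $A_z(w)=1$, then $f_z=G_z+\epsilon_0(K-\frac72+\Xi^2)$.

*Proof.* Put $u=1+\bar G/\epsilon_0$. By (9), the ratio of $u$ to $1+G/\epsilon_0$ lies in $[0.9,1.1]$, and $|G_z-\bar G|\le\epsilon_0u/4$. Each $G_z+\epsilon_0$ is nonnegative and smooth, so $\|\nabla G_z\|^2\le C\epsilon_0u$.

Let $\psi_b(u)=1-s(u-b)$ and $\vartheta(\zeta)=1/(1+e^{-\zeta})$. Define $\Upsilon$ and $\Gamma$ by $\Upsilon(0)=K$, $\Gamma(0)=0$ and
$$\Upsilon'(\zeta)=-\min\{1,(|\zeta|-1)_+,(K+2-\zeta)_+\},\qquad\Gamma'(a)=\min\{1,a_+\}.$$
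We have $|\zeta|\le6K$, so $0\le\Upsilon(\zeta)\le7K$. Also $\Upsilon\le\frac12$ on $[K+1,\infty)$. Set
$$\Theta=u-4+\Upsilon(\zeta)-\psi_3(u)\vartheta(\zeta)+\Xi^2,\qquad F=\epsilon_0\Gamma(\Theta),$$
$$f_z=F+\big[1-\psi_6(u)s(|\zeta|)\big](G_z-\bar G)+\epsilon_0\big(1-s(|\zeta|)\big)\psi_3(u)\vartheta(\zeta)\frac{A_z-\bar A}{1-\bar A}.$$
The mean of $f_z$ is $F$.

The functions $\psi_b(u)$, $\psi_6(u)(G_z-\bar G)/\epsilon_0$, $s(|\zeta|)$, $\vartheta(\zeta)$ and the last quotient are regular at scale $\sqrt{\epsilon_0}$. The function $\Gamma'$ varies only where $\Theta\le1$. There $u$ and $\Xi$ are bounded, so $\epsilon_0\|\nabla\Theta\|^2\le C$. These facts give the smoothness of $f_z$ and the bound on $\nabla f_z-\nabla F$.

For $|\zeta|\le1$ we have $\Theta\ge1$, so
$$F=\bar G+\epsilon_0\big(K-\tfrac72-\psi_3(u)\vartheta(\zeta)+\Xi^2\big)\ge\epsilon_0\big(u+K-\tfrac{11}2\big).$$
This gives (b), (c) and the bound on $F(w,0)$. The terms added to $F$ in $f_z$ sum to at least $-\epsilon_0(u/4+1)$, so $f_z\ge0$ here. For $|\zeta|>1$ they vanish unless $u>6$, in which case $f_z\ge\epsilon_0(u-\frac92-\frac u4)\ge0$. At a zero of $G$ with $x^+=Rb_*$ we have $\Theta<0$, so $\min F=0$.

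It remains to prove the PL inequality where $\Theta>0$. Put $\mathcal N=\sqrt{\epsilon_0}\|\nabla\Theta\|$. Note that $\partial_u\Theta\ge1$, $-\frac54\le\partial_\zeta\Theta\le0$ and $\Theta\le u+7K+\Xi^2$.

- If $u\ge3$, then $G>\epsilon_0$. Lemma 3(a) and (9) give $\mathcal N^2\ge c\max\{1,u/K\}$.
- If $\Xi\ge1$, then $\mathcal N\ge2\Xi-\frac54\ge\frac34\Xi$.
- If $u<3$ and $\Xi<1$, then $\zeta=\langle b_*,x^+\rangle$, and $\Theta>0$ forces $\zeta<K+1$. Hence $\partial_\zeta\Theta\le-c$. The direction $Rb_*-x^+$ has length at most $3R$, does not increase $\Xi$, and increases $\zeta$ at rate at least $R/3$. So $\mathcal N\ge c$.

Together these give $\max\{1,\Theta\}\le CK\mathcal N^2$. Since $\Gamma(\Theta)\le\Gamma'(\Theta)^2\max\{1,\Theta\}$, we obtain $F\le CK\|\nabla F\|^2$. ∎

*Normalization.* Both applications start at a point with $w^+=0$ and $G\le CK$, which we translate to the origin. Assumptions 1–3 then hold with smoothness $\beta_0$, gap $\Delta_0=C_1K$ and condition number $C_2K$, for absolute $C_1,C_2$. Given $\kappa\ge10C_2$, take $K=\min\{\kappa/C_2,10n\}$. Multiplying values by $\Delta/\Delta_0$ and arguments by $\sqrt{\beta\Delta_0/(\beta_0\Delta)}$ gives the prescribed $\beta$ and $\Delta$. If $k\le C\log n$, the lower bound in Lemma 4(b) becomes
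$$c\Delta e^{-2k/K}\ge c\Delta n^{-C/\kappa}.\tag{10}$$
The dimension is $2N+kN'\le Ck^2N$. Larger dimensions are obtained by adding unused coordinates.

### 4.3 Proof of Theorem 1

*The instance.* Let $\delta>0$ be a small absolute constant and $L=\lceil72\log(200nQ)\rceil$. Let $k$ be the least integer with $2^k\ge9nL/\delta$. Put $h=4^k$, $m=2^{15}h$ and $N=\lceil Ch^2L\rceil$, with $C$ large. Since $Q\le2^n$, we have $k\le C\log n$ and $k^2N\le Cn^4\log^7(nQ)$.

Choose independently a uniformly random orthonormal frame $b_1,\dots,b_m$ in $\mathbb R^N$, a uniform unit vector $b_*$, and a uniform $h$-element set $H\subset[m]$. An example $z$ is a uniform $L$-element subset of $[m]\setminus H$. Formally, each example also carries $H$ and the vectors, so that the loss is one fixed function and only $P$ varies.

Write $y_j=\langle b_j,y\rangle$ and $b_H=2^{-k}\sum_{j\in H}b_j$. Take
$$\Omega_1=\{y:\langle b_H,y\rangle\ge\tfrac12\},\qquad\Omega_2=\{y:|y_j|\le2^{-k}\text{ for all }j\le m\}.$$
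To check (2), project $y$ onto $\Omega_2$. This moves it by at most $\rho(y)$, keeps it in $\mathcal Y$, and leaves $\rho_1\le2\rho(y)$. Moving a further distance of at most $8\rho(y)$ toward the unit vector $b_H\in\Omega_2$ reaches $\Omega$.

Wherever $2^t\rho_2(y)\le8$ and $t\le k$, every $J\subseteq[m]$ satisfies
$$2^{t-k}\sum_{j\in J}|y_j|\le2^{-k}\big(|J|+8\sqrt{|J|}\big)\le9|J|2^{-k}.\tag{11}$$

*Sample walls.* The wall $W_t$ would reveal $H$. We perturb it so that its empirical average treats the indices in $H$ and those in the sample identically.

Put $\tau_t=\delta2^{-t-k}$ and $\operatorname{sh}_t(a)=a-\tau_t\lambda(a/\tau_t)$. This function vanishes for $|a|\le2\tau_t$. It satisfies $|\operatorname{sh}_t(a)|\le|a|$ and $|\operatorname{sh}_t(a)-a|\le3\tau_t$. For $I\subseteq[m]$, let
$$\alpha_t^I=2^{t-1}-2^{t-k}\sum_{j\in I}y_j,\qquad\hat\alpha_t^I=2^{t-1}-2^{t-k}\sum_{j\in I}\operatorname{sh}_t(y_j).$$
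Then $W_t=\sigma(\alpha_t^H)\sigma(2^t\rho_2)$. Define
$$\nu_t=2\delta\,\lambda\Big(\frac{\hat\alpha_t^{[m]}-\alpha_t^H}{2\delta}\Big),\qquad\nu_{t,z}=n2^{t-k}\sum_{j\in z}y_j,$$
$$W_{t,z}=\big[\sigma(\alpha_t^H+\nu_t)-\sigma'(\alpha_t^H+\nu_t)(\nu_t+\nu_{t,z})\big]\sigma(2^t\rho_2).$$
Let $G_z$ be $G$ with each $W_t$ replaced by $W_{t,z}$.

We have $|\nu_t|\le6\delta$, $\|\nabla\nu_t\|\le C2^t$ and $\|\nabla^2\nu_t\|\le C4^t/\delta$. Also $\|\nabla\nu_{t,z}\|\le\delta2^t$, and (11) gives $|\nu_{t,z}|\le\delta$ on the support of $\sigma(2^t\rho_2)$. So $W_{t,z}$ is regular at scale $2^{-t}$.

The derivative of the square bracket with respect to $\nu_t$ is $-\sigma''(\alpha_t^H+\nu_t)(\nu_t+\nu_{t,z})=O(\delta)$. It follows that
$$|W_{t,z}-W_t|\le C\delta,\qquad\|\nabla W_{t,z}-\nabla W_t\|\le C\delta2^t,$$
with $C$ independent of $\delta$. The difference is supported where $2^t\rho\in[\frac12,9]$. Hence $|G_z-G|\le C\delta V$ and $\|\nabla G_z-\nabla G\|^2\le C\delta^2V$. Since $V\le K$, Lemma 3(a,b) gives (9) once $\delta$ is small enough.

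*Tests.* With $y=\pi_{k-1}(x_{k-1})$, let
$$A_z=s\big(\chi_{k-1}(x_{k-1})\big)\,s\Big(\frac{12}L\sum_{j\in z}s(2^{k+1}y_j)\Big).$$
The second factor is regular at scale $2^{-k}$ as a function of $y$. By Lemma 1(a), $A_z$ is regular at scale $\ell_k$. Since $\|y\|\le2$, at most $256h$ indices have $s(2^{k+1}y_j)\ne0$. Markov's inequality gives $\bar A\le48\cdot256h/(m-h)<\frac12$. Let $f_z$ be the losses of Lemma 4.

*Simulation.* The sets $z_1,\dots,z_n$ are disjoint with probability at least $1-n^2L^2/(m-h)\ge0.99$. Condition on this event, and put $J=\bigcup_iz_i$ and $I=H\cup J$. Given $I$ and $(b_j)_{j\in I}$:

- each $z_i$ is a uniform $L$-element subset of $I$;
- each $b_j$ with $j\notin I$ is uniform on the unit sphere of a subspace of dimension at least $N/2$;
- $b_*$ is still uniform.

Let $\tilde\rho_2^2=\sum_{j\in I}(|y_j|-2^{-k})_+^2$. Let $\widetilde G$ be $G$ with the walls
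$$\widetilde W_t=\big[\sigma(\hat\alpha_t^I)+\sigma'(\hat\alpha_t^I)(\alpha_t^I-\hat\alpha_t^I)\big]\sigma(2^t\tilde\rho_2),$$
and put $\widetilde F=\widetilde G+\epsilon_0(K-\frac72+\Xi^2)$. Run the method on $\widetilde F$, extending it arbitrarily to any answers on which it is undefined. Its queries and output are determined by $I$, $(b_j)_{j\in I}$ and its random seed.

Fix one of these $Q+1$ points. If $x_{k-1}\in\operatorname{supp}\chi_{k-1}$, call $j$ *large* when $\langle b_j,\pi_{k-1}(x_{k-1})\rangle\ge2^{-k}/4$. Consider three bad events.

1. $|\zeta|\ge\frac14$.
2. $|\langle b_j,\pi_t(x_t)\rangle|\ge\tau_k$ for some $j\notin I$ and some $t<k$ with $x_t\in\operatorname{supp}\chi_t$.
3. At least a sixth of $I$ is large, but some $z_i$ has fewer than $L/12$ large indices.

By concentration on the sphere, the first two have probabilities at most $2e^{-cN/K^2}$ and $2km\,e^{-cN/h^2}$. By Hoeffding's inequality for sampling without replacement, the third has probability at most $ne^{-L/72}$. We have $K\le h$ and $km\le e^{CL}$. So, with probability at least $0.97$, no bad event occurs at any of the points.

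We claim that $F_S=\widetilde F$ near any point with no bad event. Near such a point, the indices outside $I$ contribute nothing to $\hat\alpha_t^{[m]}$ or $\rho_2$ at any decoded label. Where $2^t\rho_2\le8$, inequality (11) gives
$$|\hat\alpha_t^I-\alpha_t^H|\le2^{t-k}\cdot3h\tau_t+9nL2^{-k}\le4\delta.$$
Thus $\alpha_t^H+\nu_t=\hat\alpha_t^I$ there. Also $\frac1n\sum_i\nu_{t,z_i}=\alpha_t^H-\alpha_t^I$. Hence $\frac1n\sum_iW_{t,z_i}=\widetilde W_t$, with both sides zero where $2^t\rho_2>8$. Since (3) is affine in the walls, $\frac1n\sum_iG_{z_i}=\widetilde G$ near the point.

If $G>4\epsilon_0$ at the point, Lemma 4(c) now proves the claim. Otherwise Lemma 3(c) gives $\chi_{k-1}\ge0.9$ and $\rho(y)\le16\cdot2^{-k}$ for $y=\pi_{k-1}(x_{k-1})$. The projection $y'$ of $y$ onto $\Omega_2$ then satisfies
$$\frac1h\sum_{j\in H}2^ky_j'\ge\frac12-32\cdot2^{-k}\ge0.45.$$
Each summand is at most $1$, so at least $h/5\ge|I|/6$ indices of $I$ are large. Every $z_i$ therefore has at least $L/12$ large indices, and $A_{z_i}=1$ near the point. Lemma 4(c) again proves the claim.

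By induction on the queries, the runs on $F_S$ and $\widetilde F$ coincide, and $|\zeta|<\frac14$ at all their points. Lemma 4(b) and (10) give the stated bound with probability at least $0.9$ over the instance, the sample and the seed. Some fixed instance therefore has the same property. ∎

### 4.4 Proof of Theorem 2

By Hoeffding's representation, $\nabla F_S(w)$ is an average of means of $\lfloor n/2\rfloor$ independent gradients. Its variance is thus at most $3/n$ times the variance of one gradient.

(a) Let $\bar w^{(t)}$ be the deterministic GD iterates on $F$. The map $w\mapsto w-\nabla F_S(w)/\beta$ is $2$-Lipschitz, so
$$\|w^{(t+1)}-\bar w^{(t+1)}\|\le2\|w^{(t)}-\bar w^{(t)}\|+\beta^{-1}\|\nabla F_S(\bar w^{(t)})-\nabla F(\bar w^{(t)})\|.$$
Minkowski's inequality gives $\beta\,\mathbb E\|w^{(T)}-\bar w^{(T)}\|^2\le3\cdot4^T\Delta/n\le12\Delta/\sqrt n$. The PL condition gives $F(\bar w^{(T)})-F^*\le\Delta e^{-T/\kappa}$. By smoothness,
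$$F(w)-F^*\le2(F(\bar w)-F^*)+\beta\|w-\bar w\|^2.$$
The expected excess risk is therefore at most $2\Delta e^{-T/\kappa}+12\Delta/\sqrt n\le14\Delta n^{-1/(3\kappa)}$.

(b) Fix $w$ and a nearest minimizer $w^*$ of $F$. The PL condition implies $\|\nabla F(w)\|\ge\mu\|w-w^*\|$ [1]. By Assumption 3, $\nabla f(w^*;z,z')=0$ almost surely. Hence $\|\nabla f(w;z,z')\|\le\kappa\|\nabla F(w)\|$ almost surely. The variance bound and McDiarmid's inequality give $\|\nabla F_S(w)-\nabla F(w)\|\le\frac12\|\nabla F(w)\|$, except with probability $e^{-cn/\kappa^2}$.

Put $\tau^2=\varepsilon\beta\Delta/(4\kappa)$. The ball of radius $3T\sqrt{\Delta/\beta}$ has a $\tau/(3\beta)$-net with at most $(2\kappa/\varepsilon)^{Cd}$ points. By a union bound and smoothness, with the stated probability,
$$\|\nabla F_S-\nabla F\|\le\tfrac12\|\nabla F\|+\tau$$
on this ball. At an iterate in the ball, the descent inequality then gives
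$$F(w^{(t+1)})\le\Big(1-\frac1{2\kappa}\Big)F(w^{(t)})+\frac{\tau^2}\beta.$$
By induction, $F(w^{(t)})\le\Delta$, each step has length at most $3\sqrt{\Delta/\beta}$, and the first $T$ iterates stay in the ball. Thus $F(w^{(T)})\le\Delta e^{-T/(2\kappa)}+\varepsilon\Delta/2\le\varepsilon\Delta$. ∎

### 4.5 Proof of Theorem 3

Take $N=5n$ and $\Omega_1=\Omega_2=\mathbb R^N$, so that $W_t\equiv1$. Let $z$ be uniform on $[N]$. Let $e_1,\dots,e_N$ be the standard basis, with mean $\bar e$. With $y=\pi_{k-1}(x_{k-1})$, put
$$\bar s=\frac1N\sum_js(2^ky_j),\qquad A_z=s\big(\chi_{k-1}(x_{k-1})\big)\,s(2^ky_z)\big(1-s(\bar s)\big).$$
These tests are regular at scale $\ell_k$, and $\bar A\le\bar s(1-s(\bar s))\le\frac12$. Let $\beta_0$ be the constant of Lemma 4 for these tests and for perturbations $G_z-G$ that are $1$-smooth and $1$-Lipschitz.

Put $a^\circ=\gamma/(\beta_0-\gamma)\le\frac19$. The starting point is $w^\circ=p(0,(-a^\circ,0,\dots,0))$, with $w^+=0$. Let $\varphi_0$ be a radial smooth bump that equals $1$ near $w^\circ$ and is supported within distance $a^\circ/2$ of it. Set
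$$G_z(w)=G(w)-\delta\,\varphi_0(w)\langle e_z-\bar e,w_0\rangle.$$
Then $\bar G=G$. On the support of the bump, $\|x_1\|<\frac14$, so $\theta_1=0$ and $G\ge\gamma\ell_2^2/2>\gamma/4>4\epsilon_0$. For a small absolute $\delta$, the perturbation is $1$-smooth and $1$-Lipschitz, and (9) holds. Let $k$ be the least integer with $2^k\ge\beta_0n/\delta$, and apply Lemma 4. The dimension is $O(n\log^2n)$.

By Lemma 4(c) and (4), the first step, of size $1/\beta_0$, leads exactly to $p(y,0)$, where
$$y=\frac\delta{\beta_0}\Big(\frac1n\sum_ie_{z_i}-\bar e\Big).$$
Sampled indices have $2^ky_j\ge0.8$, and all other indices have $y_j<0$. In particular, $\bar s\le\frac15$ at this label.

Consider any point $p(y,a)$ with this label, $a\ge0$ and $w^+=0$. For small $\delta$ we have $\langle\phi_1(y),\phi_1(0)\rangle\ge0$, so the point lies outside the support of the bump. If $G\le4\epsilon_0$ there, Lemmas 3(c) and 1(b) show that every $A_{z_i}$ equals $1$ nearby. In either case, Lemma 4(c) shows that $F_S-G$ is constant near the point.

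Since $\nabla D=0$ on $M$ and $Y\equiv0$, a step of size $\eta\le1/\beta_0$ leaves $y$ and $w^+$ unchanged and replaces $a_t$ by $a_t-\eta\gamma\xi_t$. By (4), $\xi_t\le a_t$, so the amplitudes remain nonnegative. Thus $w^+=0$ at all times, and Lemma 4(b) with (10) completes the proof. ∎

### 4.6 Proof of Proposition 1

Nonnegativity and smoothness give $\mathbb E\|\nabla f(w;z,z')\|^2\le2\beta F(w)$. Each pair is independent of the current iterate. A step of size $\eta=\mu/\beta^2$ therefore multiplies the expected risk by at most $1-2\eta\mu+\eta^2\beta^2=1-\kappa^{-2}$. ∎

## 5 Conclusion

Under gradient dominance of the population risk, the optimal dimension-free rate of full-batch learning is $n^{-\Theta(1/\kappa)}$, and early-stopped GD attains it. For GD under interpolation, the passage between this rate and fast learning occurs at $d\approx n$.

Several questions remain. The constants in our two exponents differ. For general full-batch methods, the critical dimension is located only between $\widetilde\Omega(n)$ and $\widetilde O(n^4)$. Our lower bounds do not cover multi-pass SGD or a learner given a global description of $F_S$, and they use non-unique population minimizers.

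## Appendix A: Comparison with the Related Work

| Reference | Method | Assumptions | Dimension | Excess risk |
|---|---|---|---|---|
| [2] | Empirical minimizer | Population PL, low noise | $d\lesssim n/\kappa^2$ | $O(n^{-2})$ |
| [8] | Accurate optimizers | Smooth, empirical PL | Any | $O(1/n)$ |
| [14] | GD | Nonsmooth, convex mean | High | $\widetilde\Omega(n^{-5/12})$ |
| Theorem 1 | All full-batch methods | Assumptions 1–3 | $Cn^4\log^7(nQ)$ | $\Omega(n^{-C/\kappa})$ |
| Theorem 2(a) | Early-stopped GD | Assumptions 1–2 | Any | $O(n^{-1/(3\kappa)})$ |
| Theorem 3 | GD at all times | Assumptions 1–3 | $Cn\log^2n$ | $\Omega(n^{-C/\kappa})$ |

## Appendix B: Preliminaries of Section 4.1

We use the matrix deviation inequality [24, Theorem 9.1.1]. If $\mathsf A$ has $m'$ rows and independent $\mathcal N(0,1/m')$ entries, then every bounded set $\mathcal T$ satisfies
$$\mathbb E\sup_{x\in\mathcal T}\big|\|\mathsf Ax\|-\|x\|\big|\le\frac C{\sqrt{m'}}\,\mathbb E\sup_{x\in\mathcal T}|\langle g,x\rangle|,$$
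where $g$ is a standard Gaussian vector.

*Proof of Lemma 1.* Work on the ball of radius $2^{k+2}$ in $\mathbb R^N$, and let $\delta_1$ be a small absolute constant. For independent standard Gaussian vectors $g_i$, put
$$\Phi(y)=m_0^{-1/2}\big(\cos\langle g_i,y\rangle,\sin\langle g_i,y\rangle\big)_{i\le m_0}.$$
By the uniform law of large numbers, for large $m_0$ there is a realization with three properties:

- the derivatives of $\Phi$ up to order four are bounded by $C$;
- $\|\partial\Phi(y)u\|\ge0.9$ for all unit $u$;
- $\langle\Phi(y),\Phi(y')\rangle$ is within $\delta_1$ of $e^{-\|y-y'\|^2/2}$.

Let $\mathcal T$ consist of all differences $\Phi(y)-\Phi(y')$ and all vectors $\partial^i\Phi(y)[u,\dots,u]$ with $0\le i\le3$ and $\|u\|=1$. This set has radius at most $C$, and its covering number at radius $r\le1$ is at most $(C2^k/r)^{2N}$. By Dudley's integral, the Gaussian supremum above is at most $C\sqrt{Nk}$. So some matrix $\mathsf A$ with $O(Nk)$ rows preserves all norms in $\mathcal T$ up to an additive error $\delta_1$.

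Put $\Psi=\mathsf A\Phi$. By polarization, its derivatives up to order three are bounded independently of $\delta_1$. Also $\|\partial\Psi(y)u\|\ge\frac12$ for unit $u$. Taylor's formula gives $\|\Psi(y)-\Psi(y')\|\ge\|y-y'\|/4$ when $\|y-y'\|\le c$. For larger separations, the kernel estimate gives a constant lower bound if $\delta_1$ is small enough. Therefore
$$\phi=\big(\Psi,\sqrt{2-\|\Psi\|^2}\big)/\sqrt2$$
has unit norm, bounded derivatives up to order three, and last coordinate at least $\frac12$. It satisfies
$$\|\phi(y)-\phi(y')\|\ge c\min\{1,\|y-y'\|\}.\tag{12}$$
Set $\phi_t(y)=\phi(2^ty)$.

Write $\hat x=x/\|x\|$. For a small absolute $c_1$, consider the open cone of those $x$ with $\|\hat x-\phi(y_0)\|<c_1$ for some $\|y_0\|\le3\cdot2^k$. By (12), every minimizer of $\|\hat x-\phi(\cdot)\|^2$ lies within $Cc_1$ of $y_0$. On that small ball, the Hessian of this function is
$$2\,\partial\phi^{\top}\partial\phi-2\langle\hat x-\phi,\partial^2\phi\rangle\succeq cI.$$
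So the minimizer $\pi(x)$ is unique. By the implicit function theorem it is smooth, with bounded first and second derivatives on $\|x\|\ge\frac14$. Put $\pi_t=2^{-t}\pi$. On the cone define
$$\chi_t(x)=s(\|x\|)\Big[1-s\big(\|\hat x-\phi(\pi(x))\|^2/c_1^2\big)\Big]\Big[1-s\big(\|\pi_t(x)\|-1\big)\Big],$$
and set $\chi_t=0$ elsewhere. Its support lies inside the cone, and (a) follows.

For (b), if $a>0$ then $\pi_t(x)=y$ and both brackets equal $1$ near $x$. If $a\le0$, then $\chi_t$ vanishes near $x$, because points of its support have norm at least $\frac14$ and a positive last coordinate.

For (c), note that
$$\operatorname{dist}(x,\mathbb R\phi_t(y))\ge\frac1{4\sqrt2}\min_\pm\|\hat x\pm\phi_t(y)\|.$$
The last coordinate gives $\|\hat x+\phi_t(y)\|\ge\frac12$. Minimality of $\pi(x)$ gives $\|\hat x-\phi_t(y)\|\ge\frac12\|\phi(\pi(x))-\phi(2^ty)\|$. Now apply (12). ∎
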